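\documentclass{article}
\usepackage{amsmath}

\begin{document}

\title{\bf A chord argument for a characterization of the exponential distribution by record values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yanev's characterization of the exponential law by the regression of the average of $g(R_2),\ldots,g(R_n)$ on the record values $R_1$ and $R_{n+2}$. The proof compares the cumulative hazard function with its chords. It applies to all continuous distributions with support $[0,\infty)$ and all continuously differentiable $g$ that are not constant near the origin. It also allows $R_{n+2}$ to be replaced by any later record value.
\end{abstract}

\vspace{0.3cm}\noindent {\it MSC Classification:} 62G30; 62E10.

\vspace{0.3cm}\noindent {\it Keywords:} record values, regression, exponential distribution, cumulative hazard function.

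\section{Discussion of results}

We begin with notation. Let $R_1<R_2<\cdots$ be the upper record values, that is, the successive new maxima, of independent observations with a continuous cumulative distribution function (c.d.f.) $F$. Let $H=-\ln(1-F)$ be the cumulative hazard function. The c.d.f.\ is exponential,
\begin{equation}\label{exp}
F(x)=1-e^{-cx}\qquad (x\ge 0)
\end{equation}
for some $c>0$, exactly when $H(x)=cx$ on $[0,\infty)$.

Throughout, $F$ has support $[0,\infty)$. Equivalently, $H(0)=0$ and $H$ is finite and strictly increasing on $[0,\infty)$. This convention is implicit in Yanev (2010), where $H(0)=0$ is used and the conditional densities, with $H(v)-H(u)$ in the denominator, are required for all $0\le u<v<\infty$. For a continuous function $g$ and integers $n\ge2$ and $r\ge1$, put
\[
M_r(u,v)=E\left[\frac{g(R_2)+\cdots+g(R_n)}{n-1}\,\Big|\,R_1=u,\ R_{n+r}=v\right].
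\]
As usual, we take the version that is continuous in $(u,v)$. We write $\bar g(u,v)=(v-u)^{-1}\int_u^v g(t)\,dt$.

Bairamov et al.\ (2005) characterize (\ref{exp}) by the regression of a function of one record value on its two neighbors, and Yanev et al.\ (2008) allow more distant covariates. Akhundov and Nevzorov (2007) treat $M_1$ with $g(x)=x$. Yanev (2010) extends their result as follows; we include a brief algebraic proof.

\vspace{0.4cm}\noindent{\bf Theorem 1}\ {\it Let $n\ge2$ and let $F$ be continuous with support $[0,\infty)$. Let $g$ be continuous on $[0,\infty)$, with $g(v)\ne\bar g(0,v)$ for all $v>0$. Then (\ref{exp}) is equivalent to
\begin{equation}\label{one}
M_1(u,v)=\bar g(u,v)\qquad(0\le u<v).
\end{equation}}

The main result of Yanev (2010), Theorem 2 there, concerns $r=2$. It states that (\ref{exp}) is equivalent to
\begin{equation}\label{two}
M_2(u,v)=\frac{n}{n-1}\int_0^1 g(u+(v-u)z)(1-z^{n-1})\,dz\qquad(0\le u<v).
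\end{equation}
The function $g$ is assumed continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $g'(0+)\neq0$. The conditions on $F$ are that

(i) $F$ is absolutely continuous and has a continuous second derivative on $(0,\infty)$;

(ii) the hazard rate $H'$ is nowhere constant near the origin.

\noindent The exponential law itself violates (ii). Read literally, therefore, the theorem says that (\ref{two}) fails for every $F$ satisfying (i) and (ii). Its proof differentiates (\ref{two}) twice, transforms the result into a nonlinear differential equation for $vH'(v)/H(v)$, and analyzes the singular point $v=0$. The case $r>2$ is left open. The later results of Yanev (2012, 2017) on the regression of a single record value rest on the same method and retain (ii).

We prove the equivalence without (i) and (ii), and for every $r\ge2$. Set $N=n+r-2$. Let $P$ be the average of the c.d.f.'s of the $n-1$ smallest order statistics in a sample of size $N$ from the uniform law on $(0,1)$. It is a polynomial on $[0,1]$, with derivative
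\begin{equation}\label{p}
p(z)=\frac{N}{n-1}\sum_{i=0}^{n-2}\binom{N-1}{i}z^i(1-z)^{N-1-i}.
\end{equation}
In particular, $p(z)=1$ for $r=1$, and $p(z)=n(1-z^{n-1})/(n-1)$ for $r=2$.

\vspace{0.4cm}\noindent{\bf Theorem 2}\ {\it Let $n\ge2$, $r\ge2$, and let $F$ be continuous with support $[0,\infty)$. Let $g$ be continuous on $[0,\infty)$, continuously differentiable on $(0,\infty)$, and not constant on any interval $(0,\varepsilon)$. Then (\ref{exp}) is equivalent to
\begin{equation}\label{main}
M_r(u,v)=\int_0^1 g(u+(v-u)z)\,p(z)\,dz\qquad(0\le u<v).
\end{equation}}

The last condition on $g$ holds when $g'(0+)\ne0$, and (\ref{main}) with $r=2$ is (\ref{two}). Thus Theorem 2 contains Yanev's theorem.

The idea is simple. If $H$ lies below its chord over $(u,v)$, then the intermediate record values are stochastically larger than in the exponential case. If it lies above, they are stochastically smaller. Either way (\ref{main}) fails when $g$ is strictly monotone on $(u,v)$. This observation, Step 1 below, already proves Yanev's theorem as stated. Step 2 is needed only to dispense with (ii). Neither step differentiates $F$.

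Two standard devices are borrowed. Passing to a chord that does not meet the graph between its endpoints comes from the classical theory of means and convex functions (see Hardy et al.\ (1952), Chapter III). Evaluating an equation at a point of maximal deviation, as in Step 2, is familiar from uniqueness proofs for Volterra equations.

The $j$th uniform order statistic has mean $j/(N+1)$, so $P$ has mean $n/(2N+2)$. Taking $g(x)=x$ in the two theorems gives the following result, whose sufficiency part Yanev (2010) obtains for $r=1$ and, under (i) and (ii), for $r=2$.

\vspace{0.4cm}\noindent{\bf Corollary 1}\ {\it Let $n\ge2$, $r\ge1$, and let $F$ be continuous with support $[0,\infty)$. Then (\ref{exp}) holds if and only if, for all $0\le u<v$,
\[
E\left[\frac{R_2+\cdots+R_n}{n-1}\,\Big|\,R_1=u,\ R_{n+r}=v\right]=\frac{(n+2r-2)u+nv}{2(n+r-1)}.
\]}

\section{Proofs}

We first put the well-known conditional law of record values in a convenient form.

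\vspace{0.3cm}\noindent{\bf Lemma}\ Let $F$ be continuous with support $[0,\infty)$ and let $g$ be continuous on $[0,\infty)$. For $n\ge2$, $r\ge1$ and $0\le u<v$,
\begin{equation}\label{rep}
M_r(u,v)=\int_u^v g(t)\,d_tP\left(\frac{H(t)-H(u)}{H(v)-H(u)}\right).
\end{equation}

\noindent{\bf Proof.}\ The $H(R_j)$ are the record values of a standard exponential sequence. By lack of memory they are the partial sums of independent standard exponential variables (see Nevzorov (2001)). The first $n+r$ of them thus have joint density $e^{-s_{n+r}}$ on $0<s_1<\cdots<s_{n+r}$, which does not depend on the $N$ middle coordinates. Hence, given $R_1=u$ and $R_{n+r}=v$, the ratios
\[
\frac{H(R_j)-H(u)}{H(v)-H(u)},\qquad j=2,\ldots,n+r-1,
\]
are distributed as the order statistics of $N$ independent uniform variables on $(0,1)$. Averaging the conditional c.d.f.'s of $R_2,\ldots,R_n$ gives (\ref{rep}).

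\subsection{Proof of Theorem 1}

\underline{Sufficiency}. Here $P(z)=z$, so (\ref{one}) says that
\[
\int_u^v g\,dH=(H(v)-H(u))\,\bar g(u,v).
\]
Put $m(v)=\bar g(0,v)$. The case $u=0$ gives $\int_0^v g\,dH=H(v)m(v)$. Therefore, for $0<u<v$,
\[
H(v)m(v)-H(u)m(u)=(H(v)-H(u))\,\frac{vm(v)-um(u)}{v-u},
\]
which rearranges to
\[
[vH(u)-uH(v)]\,[m(v)-m(u)]=0.
\]
Since $m'(v)=(g(v)-m(v))/v$ never vanishes, the second factor is nonzero by Rolle's theorem. So $H(v)/v$ is constant, which gives (\ref{exp}).

\underline{Necessity}. Put $H(t)=ct$ in (\ref{rep}).

\subsection{Proof of Theorem 2}

\underline{Sufficiency}. The right-hand side of (\ref{main}) is the integral in (\ref{rep}) with $H(t)$ replaced by $t$. Integrating both sides of (\ref{main}) by parts, we get for $0<u<v$
\begin{equation}\label{key}
\int_u^v g'(t)\left[P\left(\frac{H(t)-H(u)}{H(v)-H(u)}\right)-P\left(\frac{t-u}{v-u}\right)\right]dt=0.
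\end{equation}

\vspace{0.2cm}\noindent{\it Step 1. $H$ is affine on every interval $[\alpha,\beta]\subset(0,\infty)$ on which $g'$ has no zero.}

Let $L$ be the affine function that agrees with $H$ at $\alpha$ and $\beta$. Suppose the open set $\{t\in(\alpha,\beta):H(t)\ne L(t)\}$ is nonempty, and let $(u,v)$ be one of its components. Then $H=L$ at $u$ and $v$, so the two arguments of $P$ in (\ref{key}) differ by
\[
\frac{H(t)-L(t)}{H(v)-H(u)}.
\]
This is nonzero on $(u,v)$, and $P$ is strictly increasing on $[0,1]$. The integrand in (\ref{key}) is thus continuous and has no zero in $(u,v)$, so its integral cannot vanish. This contradiction shows that $H=L$ on $[\alpha,\beta]$.

\vspace{0.2cm}
If $g'(0+)\ne0$, Step 1 makes $H'$ constant on some interval $(0,\varepsilon)$, contrary to (ii). So the sufficiency part of Yanev's theorem, in its original form, is proved at this point. To do without (ii), we continue past the zeros of $g'$.

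\vspace{0.2cm}\noindent{\it Step 2. If $\alpha>0$ and $g'(\alpha)\ne0$, then $H$ is affine on $[\alpha,\infty)$.}

Since $r\ge2$, every term of (\ref{p}) vanishes at $z=1$, and the derivative of the sum telescopes. Thus, for a constant $\kappa>0$,
\begin{equation}\label{P}
P'(1)=0,\qquad P''(z)=-\kappa z^{n-2}(1-z)^{r-2}.
\end{equation}

Suppose the claim is false. By Step 1 there is a largest $a>\alpha$ such that $H$ is affine on $[\alpha,a]$. Equation (\ref{key}) is unchanged when $H$ is replaced by $AH+B$ with $A>0$, so in this step we may assume that $D(t)=H(t)-t$ vanishes on $[\alpha,a]$. Choosing a maximum point of $|D|$ in each interval $[a,a+1/k]$, we obtain a sequence of points $v\to a+$ with
\[
|D(v)|=\max_{a\le t\le v}|D(t)|>0.
\]
All limits below are taken along this sequence. Fix $u\in[\alpha,a)$ and put
\[
x=\frac1{H(v)-u},\qquad y=\frac1{v-u},\qquad s_0=\frac1{a-u}.
\]
Then $y-x=xyD(v)\ne0$, and both $x$ and $y$ tend to $s_0$ from below. In terms of the polynomial $Q(s)=\int_u^a g'(t)P(s(t-u))\,dt$, equation (\ref{key}) reads
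\[
Q(x)-Q(y)=-\int_a^v g'(t)\left[P\bigl(x(H(t)-u)\bigr)-P\bigl(y(t-u)\bigr)\right]dt.
\]
The two arguments of $P$ on the right tend to $1$ uniformly for $t\in[a,v]$. By the choice of $v$, their distance is
\[
|xD(t)+(x-y)(t-u)|\le x|D(v)|+|x-y|(v-u)=2|x-y|(v-u).
\]
As $P'(1)=0$, the mean value theorem gives $Q(x)-Q(y)=o(|x-y|(v-a))$. Divide by $x-y$ and expand $Q$ about $s_0$. With $\eta=(s_0-x)+(s_0-y)$, we obtain
\[
Q'(s_0)-\tfrac12Q''(s_0)\,\eta+O(\eta^2)=o(v-a).
\]
The right-hand side is $o(\eta)$, because $\eta>s_0-y=s_0y(v-a)$. Hence $Q'(s_0)=Q''(s_0)=0$. By (\ref{P}), the equality $Q''(s_0)=0$ means that
\[
\int_u^a g'(t)(a-t)^{r-2}(t-u)^n\,dt=0.
\]
This holds for every $u\in[\alpha,a)$. Differentiating $n+1$ times in $u$ gives $g'(u)(a-u)^{r-2}=0$ on $(\alpha,a)$. By continuity $g'(\alpha)=0$, a contradiction that completes Step 2.

\vspace{0.2cm}
By hypothesis there are arbitrarily small $\alpha>0$ with $g'(\alpha)\ne0$. So $H$ is affine on $(0,\infty)$. Since it is continuous and strictly increasing with $H(0)=0$, we conclude that $H(t)=ct$ for some $c>0$.

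\underline{Necessity}. Put $H(t)=ct$ in (\ref{rep}) and substitute $t=u+(v-u)z$.

\end{document}
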